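# Cramér potentials for frame-based inverse problems: a sharp factor-two bound on the posterior prediction risk under independent log-concave priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal whose frame coefficients have independent log-concave priors is observed through a linear operator in Gaussian noise. We study the separable convex problem in which each coefficient is penalized by the Cramér transform of its prior. For every frame, every operator, and every observation, the posterior mean-square prediction error of its solution is at most twice the smallest achievable one. In denoising, this is the error on the signal itself. The constant 2 is sharp, and the signal space may be infinite-dimensional. For equal-norm Parseval frames and a compactly supported or strongly log-concave prior, at a fixed noise level and operator norm, the ratio is $1+O(1/\text{redundancy})$. Up to an additive constant, no other convex potential determined by the prior alone keeps the ratio bounded over all frames and observations. In particular, the maximum a posteriori potential does so only for Gaussian priors. We also treat smooth convex data terms and, in finite dimension with a universal constant in place of 2, dependent log-concave coefficients.

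## 1 Introduction

Let $(e_k)_{k\in\mathbb K}$ be a frame of a real Hilbert space $\mathcal H$. Chaux, Combettes, Pesquet, and Wajs [10] recover a signal $\sum_k\xi_ke_k$ by solving

$$\underset{(\xi_k)_{k\in\mathbb K}\in\ell^2(\mathbb K)}{\text{minimize}}\ \ \sum_{k\in\mathbb K}\phi_k(\xi_k)+\Psi\Big(\sum_{k\in\mathbb K}\xi_ke_k\Big),\tag{1.1}$$

where the potentials $\phi_k$ are convex and $\Psi$ is a smooth convex data term. When the coefficients are independent with log-concave densities $f_k$, they take $\phi_k=-\ln f_k$, which yields a maximum a posteriori (MAP) estimate. They observe that this estimate has minimum mean-square error in Gaussian models, and that an overcomplete frame makes estimation under the law of the signal itself much harder than (1.1) [10, Remarks 2.4 and 2.5]. This raises two questions. How close to the Bayes risk can a problem as simple as (1.1) come? Which potentials should be used?

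The aim of this paper is to answer both questions when the error is measured through the data term and the guarantee is required for every observation. The appropriate potentials are the Cramér transforms of the densities $f_k$. With this choice, for an observation $z$ of $TX$ in standard Gaussian noise, the signal $\tilde x$ produced by (1.1) satisfies

$$\mathsf E\big(\|T(X-\tilde x)\|^2\,\big|\,z\big)\le 2\min_{y\in\mathcal H}\mathsf E\big(\|T(X-y)\|^2\,\big|\,z\big).\tag{1.2}$$

The right-hand side is the risk of an exact draw from the posterior. Thus, for this loss, one deterministic separable convex minimization is at least as accurate as exact posterior sampling.

The estimator itself is classical. It is known as maximum entropy on the mean [12, 16, 20], and its known justification as an approximation to the posterior mean is asymptotic [12]. To our knowledge, the dimension-free bound (1.2), its sharpness, and the resulting characterization of the potentials are new. Remark 2.4 discusses other related work.

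The model is stated in Section 2. Section 3 establishes the one-dimensional inequality on which (1.2) rests. Section 4 deals with the existence and the computation of the solution. The main theorem is proved in Section 5, together with an example showing that the constant cannot be improved and that $T$ cannot be removed from (1.2). Section 6 shows that Cramér potentials are the only ones with a guarantee of this kind. Section 7 provides a computable estimate of the risk and covers dependent coefficients.

## 2 Problem formulation

### 2.1 Notation, assumptions, and problem statement

The space $\mathcal H$ is separable, with scalar product $\langle\cdot\mid\cdot\rangle$, and $\mathbb K$ is $\{1,\dots,K\}$ or $\mathbb N$. The frame vectors are nonzero. The frame operator is $F\colon x\mapsto(\langle x\mid e_k\rangle)_{k\in\mathbb K}$, and its adjoint is $F^*\colon(\xi_k)_{k\in\mathbb K}\mapsto\sum_k\xi_ke_k$. We write $\Gamma_0(\mathbb R)$ for the class of proper lower semicontinuous convex functions on $\mathbb R$, and $\operatorname{prox}_\psi$ for the proximity operator of $\psi\in\Gamma_0(\mathbb R)$.

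The *Cramér potential* of a probability density $f$ on $\mathbb R$ is

$$\phi\colon\xi\mapsto\sup_{\eta\in\mathbb R}\big(\eta\xi-\Lambda(\eta)\big),\qquad\text{where}\qquad\Lambda(\eta)=\ln\int\exp(\eta t)f(t)\,dt.\tag{2.1}$$

The following assumption is in force in Sections 2–6.

**Assumption 2.1**

(i) The components of $\mathsf X=(\Xi_k)_{k\in\mathbb K}$ are independent, have log-concave densities $(f_k)_{k\in\mathbb K}$, and satisfy $\sum_k\mathsf E\,\Xi_k^2<+\infty$. The signal is $X=F^*\mathsf X$.

(ii) The function $\Psi\colon\mathcal H\to\mathbb R$ is convex, bounded below, and differentiable, and its gradient is $\tau$-Lipschitz continuous for some $\tau\in\,]0,+\infty[$.

**Problem 2.2** Solve (1.1) when, for every $k\in\mathbb K$, $\phi_k$ is the Cramér potential of $f_k$.

This problem has a unique solution $(\tilde\xi_k)_{k\in\mathbb K}$ (Proposition 4.1). We set $\tilde x=\sum_k\tilde\xi_ke_k$.

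### 2.2 Bayesian statistical framework

We regard $\Psi$ as the negative log-likelihood of a fixed observation. The posterior expectation is therefore

$$\mathsf E_\Psi\,Y=\frac{\mathsf E\big(Y\exp(-\Psi(X))\big)}{\mathsf E\exp(-\Psi(X))}.\tag{2.2}$$

The posterior has a bounded density with respect to the prior, so $\mathsf E_\Psi\|\mathsf X\|^2<+\infty$. We set $m_k=\mathsf E_\Psi\Xi_k$ and $m=\mathsf E_\Psi X=\sum_km_ke_k$. The *posterior risk* of $y\in\mathcal H$ is

$$R(y)=\mathsf E_\Psi\langle X-y\mid\nabla\Psi(X)-\nabla\Psi(y)\rangle.\tag{2.3}$$

Expanding the scalar product gives

$$R(m)=\mathsf E_\Psi\langle X-m\mid\nabla\Psi(X)\rangle,\qquad R(y)=R(m)+\langle m-y\mid\mathsf E_\Psi\nabla\Psi(X)-\nabla\Psi(y)\rangle.\tag{2.4}$$

In particular, if $y$ is drawn from the posterior independently of $X$, its average risk is $2R(m)$.

**Example 2.3 (Gaussian noise)** Let $T\neq0$ be a bounded linear operator from $\mathcal H$ to a Euclidean space $\mathcal G$. Let $z$ be an observed value of $TX+V$, where $V$ is standard Gaussian and independent of $\mathsf X$. Any invertible noise covariance reduces to this case by whitening. Then $\Psi=\|T\cdot-z\|^2/2$, $\tau=\|T\|^2$, and

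$$R(y)=\mathsf E_\Psi\|T(X-y)\|^2=R(m)+\|T(y-m)\|^2.\tag{2.5}$$

Hence $R(m)=\min R$ is the Bayes risk given $z$. In denoising, $T$ is a multiple of the identity, and $R$ is proportional to the mean-square error on the signal.

The prior law of $TX$ is log-concave, and its posterior law is obtained by multiplying it by a standard Gaussian function. The Brascamp–Lieb variance inequality [5] therefore yields

$$R(m)\le\operatorname{rank}T.\tag{2.6}$$

**Remark 2.4** Three lines of work relate penalized estimates to Bayes estimates.

(i) MAP estimates minimize the posterior expectation of a Bregman loss built from the prior and the likelihood [8, 18]. The loss in (2.3) does not involve the prior. In denoising, the posterior mean is itself a proximal point of some penalty, which need not be convex or separable [13].

(ii) For log-concave priors, tuned convex penalties attain the Bayes risk in the high-dimensional limit of Gaussian random matrices [1, 9]. See [19] for rotationally invariant ensembles. These results concern asymptotic risks in random models, whereas the frame, the operator, and the observation are arbitrary here.

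(iii) The asymptotic equivalence of maximum entropy on the mean and Bayesian estimation is studied in [12] by large deviations. Proximal algorithms for this method are developed in [20], and empirical priors are analyzed in [14].

## 3 Basic tool: a covariance inequality

In this section, $f$ is a log-concave density on $\mathbb R$, $I=\,]a,b[$ is the interior of its support, and $\Lambda$ and $\phi$ are given by (2.1).

### 3.1 Background

An integrable log-concave function decays at least exponentially. The domain of $\Lambda$ is therefore an open interval containing $0$. By the theory of regular exponential families [3], $\Lambda'$ is an increasing diffeomorphism from this interval onto $I$. Moreover, $\phi\in\Gamma_0(\mathbb R)$ is nonnegative and vanishes at the mean of $f$, its subdifferential has domain $I$, and $\phi'=(\Lambda')^{-1}$ on $I$. For $\zeta\in I$, the tilted density

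$$f^\zeta\colon t\mapsto f(t)\exp\big(\phi'(\zeta)t-\Lambda(\phi'(\zeta))\big)\tag{3.1}$$

is log-concave, with mean $\zeta$ and variance $\sigma_\zeta^2=1/\phi''(\zeta)$.

We shall also use Chebyshev's inequality: two nondecreasing functions of the same real random variable have nonnegative covariance.

**Lemma 3.1** *Let $\zeta\in I$ and define, for $t\in I$,*

$$S(t)=\int_t^bf^\zeta,\qquad h(t)=\frac{f^\zeta(t)}{S(t)},\qquad r(t)=\frac1{S(t)}\int_t^b(s-t)f^\zeta(s)\,ds.\tag{3.2}$$

*Then the following hold.*

(i) *$h$ is nondecreasing and $r$ is nonincreasing.*

(ii) *$\int(s-\zeta)_+f^\zeta(s)\,ds\ge\sigma_\zeta/3$.*

*Proof.* (i): These are the classical monotonicity properties of the hazard rate and of the mean residual life of a log-concave density [2].

(ii): Denote the integral by $A$ and set $p=S(\zeta)$. By (i),

$$\int(s-\zeta)_+^2f^\zeta(s)\,ds=2\int_\zeta^brS\le2r(\zeta)A=\frac{2A^2}{p}.$$

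Since $\zeta$ is the mean of $f^\zeta$, the same argument on the left of $\zeta$ gives the bound $2A^2/(1-p)$. Grünbaum's inequality [6] states that $1/\mathrm e\le p\le1-1/\mathrm e$. Thus $\sigma_\zeta^2\le2A^2/(p(1-p))\le9A^2$. ☐

### 3.2 The inequality

**Proposition 3.2** *Let $U\colon\mathbb R\to\mathbb R$ be a convex function with a Lipschitz continuous derivative, such that $p=f\exp(-U)$ is a probability density. Let $\Xi$ have density $p$, and set $\mu=\mathsf E\,\Xi$ and $\ell=\operatorname{Cov}(\Xi,U'(\Xi))$. Then $\ell\ge0$ and*

$$(\forall\zeta\in I)\qquad(\mu-\zeta)\big(\phi'(\zeta)+\mathsf E\,U'(\Xi)\big)\le\min\{\ell,9\ell^2\}.\tag{3.3}$$

*Proof.* Chebyshev's inequality gives $\ell\ge0$. We may therefore assume that the left-hand side of (3.3) is strictly positive. Both sides are invariant under the reflection $t\mapsto-t$, so we may also assume that

$$\mu<\zeta\qquad\text{and}\qquad\gamma(\zeta):=-\phi'(\zeta)-\mathsf E\,U'(\Xi)>0.\tag{3.4}$$

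We first show that (3.4) implies

$$\gamma(\zeta)\max\{\zeta-\mu,\ \sigma_\zeta/3\}\le\ell.\tag{3.5}$$

Write $p=f^\zeta\rho$, where $\rho(t)$ is a constant multiple of $\exp(-U(t)-\phi'(\zeta)t)$, and set $g=-\rho'/\rho=U'+\phi'(\zeta)$. The function $g$ is continuous and nondecreasing. It takes a negative value on $I$ because $\mathsf E\,g(\Xi)=-\gamma(\zeta)$. It also takes a positive value on $I$, since otherwise $\rho$ would be nondecreasing on $I$ and Chebyshev's inequality would give $\mu\ge\zeta$. Hence $g(t_0)=0$ for some $t_0\in I$.

With the notation (3.2), set

$$w(t)=t+r(t)-\mu\qquad\text{and}\qquad Q(t)=S(t)w(t)=\int_t^b(s-\mu)f^\zeta(s)\,ds.$$

The number $t+r(t)$ is the mean of $f^\zeta$ conditioned on $]t,b[$. It is nondecreasing in $t$ and at least $\zeta$. Together with Lemma 3.1(i), this yields

$$0<\zeta-\mu\le w(t)\le w(t_0)+(t-t_0)_+.\tag{3.6}$$

In particular, $w$ and $r$ grow at most linearly, as does $g$, and the expectations below are finite.

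Since $h$ is nondecreasing, $(h-h(t_0))g\ge0$ on $I$. Consequently,

$$wgp=hQg\rho\ge h(t_0)Qg\rho=-h(t_0)Q\rho'.$$

For $a<a'<t_0<b'<b$, integration by parts gives

$$\int_{a'}^{b'}wgp\ \ge\ h(t_0)\Big(Q(a')\rho(a')-Q(b')\rho(b')-\int_{a'}^{b'}(t-\mu)p(t)\,dt\Big).$$

Let $a'\downarrow a$ and $b'\uparrow b$. The first term in parentheses is nonnegative. The second tends to $0$, because $Q(b')\to0$ and $\rho(b')\le\rho(t_0)$. The third tends to $0$ by the definition of $\mu$. Thus $\mathsf E\big(w(\Xi)g(\Xi)\big)\ge0$.

Since $r$ is nonincreasing and $g$ is nondecreasing, we obtain

$$\begin{aligned}\ell&=\operatorname{Cov}\big(w(\Xi),g(\Xi)\big)-\operatorname{Cov}\big(r(\Xi),g(\Xi)\big)\\&\ge\mathsf E\big(w(\Xi)g(\Xi)\big)+\gamma(\zeta)\,\mathsf E\,w(\Xi)\\&\ge\gamma(\zeta)\,\mathsf E\,w(\Xi).\end{aligned}\tag{3.7}$$

By (3.6), $\mathsf E\,w(\Xi)\ge\zeta-\mu$. On the other hand, $S\le1$, Jensen's inequality, $\mu<\zeta$, and Lemma 3.1(ii) give

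$$\mathsf E\,w(\Xi)=\mathsf E\,r(\Xi)\ge\mathsf E\int(s-\Xi)_+f^\zeta(s)\,ds\ge\int(s-\mu)_+f^\zeta(s)\,ds\ge\frac{\sigma_\zeta}3.$$

This proves (3.5), and with it the bound $\ell$ in (3.3).

Finally, $\gamma$ is decreasing, with $\gamma'(s)=-1/\sigma_s^2$. Hence (3.4), and therefore (3.5), holds at every $s\in\,]\mu,\zeta]$. On this interval,

$$\Big(\frac1\gamma\Big)'(s)=\frac1{\sigma_s^2\gamma(s)^2}\ge\frac1{9\ell^2}.$$

Integrating from $\mu$ to $\zeta$ yields $1/\gamma(\zeta)\ge(\zeta-\mu)/(9\ell^2)$, which completes the proof. ☐

**Remark 3.3** In the terminology of [7], (3.3) implies that $-\mathsf E\,U'(\Xi)$ lies in the $\ell$-enlargement of $\partial\phi$ at $\mu$. When $p$ concentrates at a point and $\zeta$ is the mean of $f$, the limiting inequality follows from Fradelizi's bound $\sup f\le\mathrm e\,f(\zeta)$ [11]. The gain in (3.3) is that its right-hand side sums, over the coefficients, to the posterior risk.

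## 4 Existence and computation of the solution

**Proposition 4.1** *Problem 2.2 has a unique solution. For every $k\in\mathbb K$, $\tilde\xi_k$ lies in the interior of the support of $f_k$ and*

$$\phi_k'(\tilde\xi_k)=-\langle\nabla\Psi(\tilde x)\mid e_k\rangle.\tag{4.1}$$

*Moreover, for $\gamma\in\,]0,2/(\tau\|F\|^2)[$ and any starting point in $\ell^2(\mathbb K)$, the iterates*

$$\xi_{n+1,k}=\operatorname{prox}_{\gamma\phi_k}\Big(\xi_{n,k}-\gamma\Big\langle\nabla\Psi\Big(\sum_j\xi_{n,j}e_j\Big)\ \Big|\ e_k\Big\rangle\Big)\tag{4.2}$$

*converge weakly to this solution.*

*Proof.* Each $\phi_k$ is nonnegative and vanishes at $\mathsf E\,\Xi_k$, and these means are square summable. The standing assumptions of [10] therefore hold [10, Remark 2.2(ii)]. In particular, the objective is proper, convex, and lower semicontinuous [10, Proposition 3.6].

Log-concave variables are subexponential with universal constants [6]. Thus there are universal $c_0,C_0>0$ such that $\Lambda_k(\eta)\le\eta\,\mathsf E\,\Xi_k+C_0\eta^2\operatorname{Var}\Xi_k$ whenever $\eta^2\operatorname{Var}\Xi_k\le c_0$. By Assumption 2.1(i), there exist $\varepsilon>0$ and $C_1\in\mathbb R$ such that $\sum_k\Lambda_k(\eta_k)\le C_1$ for every finitely supported sequence $(\eta_k)$ of norm at most $\varepsilon$. It then follows from (2.1) that $\sum_k\phi_k(\xi_k)\ge\varepsilon\|(\xi_k)\|-C_1$. Since $\Psi$ is bounded below, the objective is coercive and a solution exists.

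Minimality with respect to the $k$th coefficient gives $-\langle\nabla\Psi(\tilde x)\mid e_k\rangle\in\partial\phi_k(\tilde\xi_k)$. By Section 3.1, $\tilde\xi_k$ is interior and (4.1) holds. Uniqueness follows from the strict convexity of each $\phi_k$ on the interior of the support of $f_k$. The convergence of (4.2) is an instance of [10, Theorem 6.4]. ☐

The proximal step reduces to a scalar equation:

$$\operatorname{prox}_{\gamma\phi}\xi=\xi-\gamma\eta,\qquad\text{where}\qquad\Lambda'(\eta)+\gamma\eta=\xi.\tag{4.3}$$

The following standard examples are obtained by direct calculation; see [16, 20] for others.

**Example 4.2 (exponential and gamma distributions)** Let $f(t)\propto t^\kappa\exp(-\omega t)$ on $]0,+\infty[$, where $\kappa\ge0$ and $\omega>0$. Up to a constant, $\phi(\xi)=\omega\xi-(\kappa+1)\ln\xi$ for $\xi>0$. This is the MAP potential with $\kappa$ replaced by $\kappa+1$.

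**Example 4.3 (Laplace distribution)** Let $f(t)\propto\exp(-\omega|t|)$. Then $\phi(\xi)=\chi-1-\ln((1+\chi)/2)$, where $\chi=\sqrt{1+\omega^2\xi^2}$. In (4.3), $\eta$ is the root in $]-\omega,\omega[$ of $(\xi-\gamma\eta)(\omega^2-\eta^2)=2\eta$. Like the posterior mean, the resulting estimate is not sparse in general.

**Example 4.4 (uniform distribution)** If $f$ is uniform on $[-\omega,\omega]$, then $\Lambda'(\eta)=\omega\coth(\omega\eta)-1/\eta$, with $\Lambda'(0)=0$.

## 5 Posterior risk of the solution

Let $s_k^2\in\,]0,+\infty]$ be the supremum of the variances of the probability densities $f_k\exp(-U)$ with $U\colon\mathbb R\to\mathbb R$ convex. If $f_k$ is supported in $[a,b]$, then $s_k^2\le(b-a)^2/4$. If $-\ln f_k$ is $\alpha$-strongly convex, then $s_k^2\le1/\alpha$ [5]. The latter case includes the priors used in the experiments of [10]. Set

$$\theta=\min\Big\{1,\ 9\tau\sup_{k\in\mathbb K}s_k^2\|e_k\|^2\Big\}.\tag{5.1}$$

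**Lemma 5.1** *Let $k\in\mathbb K$ and set $G_k=\langle\nabla\Psi(X)\mid e_k\rangle$. The posterior density of $\Xi_k$ is $f_k\exp(-U_k)$, where $U_k\colon\mathbb R\to\mathbb R$ is convex, $U_k'$ is $\tau\|e_k\|^2$-Lipschitz continuous, and $U_k'(\Xi_k)=\mathsf E_\Psi(G_k\mid\Xi_k)$.*

*Proof.* Set $W=X-\Xi_ke_k$, which is independent of $\Xi_k$ under the prior. The density has the stated form with

$$U_k(t)=-\ln\mathsf E\exp\big(-\Psi(te_k+W)\big)+\ln\mathsf E\exp(-\Psi(X)).\tag{5.2}$$

If $W$ is replaced by a finite partial sum of its series, this function is convex by Prékopa's theorem that marginals of log-concave functions are log-concave (see [5]). Since $\exp(-\Psi)$ is bounded and continuous, convexity passes to the limit.

The gradient of $\Psi$ grows at most linearly and $\mathsf E\|W\|<+\infty$. We may therefore differentiate under the expectation in (5.2), which gives the formula for $U_k'$.

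Finally, $t\mapsto\tau\|e_k\|^2t^2/2-\Psi(te_k+W)$ is convex. By Hölder's inequality, so is $t\mapsto\tau\|e_k\|^2t^2/2-U_k(t)$. This gives the Lipschitz constant. ☐

**Theorem 5.2** *Under Assumption 2.1, the solution to Problem 2.2 satisfies*

$$R(\tilde x)\le(1+\theta)R(m)\le2R(m).\tag{5.3}$$

*In particular, its risk does not exceed that of an exact draw from the posterior. Moreover, with the convention $1/(+\infty)=0$,*

$$R(\tilde x)+\frac12\sum_{k\in\mathbb K}\frac{|\tilde\xi_k-m_k|^2}{s_k^2}\le(1+2\theta)R(m).\tag{5.4}$$

*Proof.* Let $\ell_k$ be the posterior covariance of $\Xi_k$ and $G_k$. The sequences $(\Xi_k-m_k)_{k\in\mathbb K}$ and $(G_k)_{k\in\mathbb K}=F\nabla\Psi(X)$ are square integrable with values in $\ell^2(\mathbb K)$. Hence (2.4) yields

$$\sum_{k\in\mathbb K}\ell_k=\mathsf E_\Psi\langle X-m\mid\nabla\Psi(X)\rangle=R(m).\tag{5.5}$$

By Lemma 5.1, $\ell_k$ is also the posterior covariance of $\Xi_k$ and $U_k'(\Xi_k)$. Thus $0\le\ell_k\le\tau\|e_k\|^2s_k^2$, and therefore $\min\{\ell_k,9\ell_k^2\}\le\theta\ell_k$. Proposition 3.2 now asserts that, for every $\zeta$ in the interior of the support of $f_k$,

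$$(m_k-\zeta)\big(\phi_k'(\zeta)+\mathsf E_\Psi G_k\big)\le\theta\ell_k.\tag{5.6}$$

Set $\delta_k=m_k-\tilde\xi_k$ and $u=\mathsf E_\Psi\nabla\Psi(X)-\nabla\Psi(\tilde x)$. By (2.4),

$$\sum_{k\in\mathbb K}\delta_k\langle u\mid e_k\rangle=\langle m-\tilde x\mid u\rangle=R(\tilde x)-R(m).\tag{5.7}$$

Taking $\zeta=\tilde\xi_k$ in (5.6) and using (4.1), we get $\delta_k\langle u\mid e_k\rangle\le\theta\ell_k$. Summing over $k$ and using (5.5) and (5.7) proves (5.3).

Next, take $\zeta=\tilde\xi_k+\delta_k/2$ in (5.6). The variances of the tilted densities (3.1) are at most $s_k^2$, so $\phi_k''\ge1/s_k^2$. Therefore

$$\frac{\delta_k}2\langle u\mid e_k\rangle+\frac{\delta_k^2}{4s_k^2}\le\theta\ell_k.$$

Summing over $k$ proves (5.4). ☐

**Corollary 5.3** *In the setting of Example 2.3, the following hold for every $z\in\mathcal G$.*

(i) *Inequality (1.2) is satisfied.*

(ii) *Suppose that $\dim\mathcal H=N$, that $(e_k)_{1\le k\le K}$ is an equal-norm Parseval frame, and that $\sup_ks_k\le s<+\infty$. Then the constant $2$ in (1.2) can be replaced by $1+9s^2\|T\|^2N/K$.*

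(iii) *For any frame, if $\sup_ks_k\le s<+\infty$, then*

$$\|\tilde x-m\|^2\le4\theta s^2\|F\|^2R(m)\le4\theta s^2\|F\|^2\operatorname{rank}T.$$

*Proof.* (i)&(ii): Combine (2.5) and (5.3), noting that $\|e_k\|^2=N/K$ in (ii).

(iii): Since $R(\tilde x)\ge R(m)$, (5.4) gives $\sum_k|\tilde\xi_k-m_k|^2\le4\theta s^2R(m)$. Now apply $F^*$ and (2.6). ☐

**Proposition 5.4** *The constant $2$ in (1.2) cannot be lowered, even when $T=\mathrm{Id}$. If the loss $\|T\cdot\|^2$ is replaced by $\|\cdot\|^2$ on both sides of (1.2), then no constant is valid for all operators and dimensions.*

*Proof.* Let $\mathcal H=\mathcal G=\mathbb R^K$ with $K\ge2$, and let every $f_k$ be the exponential density with mean $1$. Let $\mathbf 1=(1,\dots,1)$, let $P$ be the projector onto $\mathbb R\mathbf 1$, and set $B_t=P+t(\mathrm{Id}-P)$ for $t>0$.

Take $F^*=B_t$, $T=\mathrm{Id}$, and $z=\mathbf 1$. The coefficient vector $\mathbf 1$ minimizes both terms of (1.1), so $\tilde x=\mathbf 1$. Write the coefficient vector as $u\mathbf 1/\sqrt K+w/t$ with $w\perp\mathbf 1$. The signal is then $u\mathbf 1/\sqrt K+w$. The posterior density of $(u,w)$ is supported on $\{u/\sqrt K+\min_kw_k/t>0\}$, where it is proportional to

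$$\exp\big(-\sqrt Ku-(u-\sqrt K)^2/2-\|w\|^2/2\big)\ \propto\ \exp\big(-(u^2+\|w\|^2)/2\big).$$

As $t\to+\infty$, dominated convergence shows that its moments converge to those of a standard Gaussian vector conditioned on $u>0$. Hence

$$R(m)\to K-2/\pi\qquad\text{and}\qquad\|\tilde x-m\|^2\to\big(\sqrt K-\sqrt{2/\pi}\big)^2.$$

By (2.5), $R(\tilde x)/R(m)$ can be made arbitrarily close to $2$ by taking $K$, and then $t$, large.

Now take $F^*=\mathrm{Id}$ and $T=B_t$ instead. The posterior of the coefficients and the solution to Problem 2.2 are unchanged. Thus $\|\tilde x-m\|^2$ has the same limit as above, while $\mathsf E_\Psi\|X-m\|^2\to1-2/\pi$. The ratio of these limits is unbounded in $K$. ☐

## 6 Uniqueness of the potentials

Redundancy forces the choice made in Problem 2.2. The scaling in the next theorem is the large deviation scaling that underlies [12].

**Theorem 6.1** *Let $f$ be a log-concave density with Cramér potential $\phi$, let $\psi\in\Gamma_0(\mathbb R)$, and let $y\in\mathbb R$. In Example 2.3, take $\mathcal H=\mathcal G=\mathbb R$, $T=\mathrm{Id}$, the Parseval frame $e_1=\dots=e_K=1/\sqrt K$, the priors $f_k=f$, and $z=\sqrt Ky$. Let $x_\psi$ be the signal obtained from (1.1) when every potential is $\psi$. Then*

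$$\frac{R(x_\psi)}{R(m)}\ge1+\Big(\sqrt K\,\big|\operatorname{prox}_\psi y-\operatorname{prox}_\phi y\big|-1\Big)_+^2.\tag{6.1}$$

*Consequently, the following are equivalent.*

(i) *In Gaussian denoising with prior $f$ and potential $\psi$ on every coefficient, the ratio of the posterior risk of the solutions to (1.1) to the Bayes risk is bounded over all finite frames and all observations.*

(ii) *This ratio is always at most $2$.*

(iii) *$\psi=\phi+c$ for some $c\in\mathbb R$.*

*Proof.* Let $\bar\xi$ be the average of $\xi_1,\dots,\xi_K$. The signal is $\sqrt K\bar\xi$. By convexity, the objective is at least $K\big(\psi(\bar\xi)+|\bar\xi-y|^2/2\big)$, with equality when all the coefficients are equal. Thus $x_\psi=\sqrt K\operatorname{prox}_\psi y$, and likewise $\tilde x=\sqrt K\operatorname{prox}_\phi y$.

Theorem 5.2, (2.5), and (2.6) give $|\tilde x-m|^2\le R(m)\le1$. Hence $|x_\psi-m|\ge|x_\psi-\tilde x|-1$, and (6.1) follows from (2.5).

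If (i) holds, letting $K\to+\infty$ in (6.1) shows that $\operatorname{prox}_\psi=\operatorname{prox}_\phi$. This implies (iii) [17]. Corollary 5.3(i) shows that (iii) implies (ii), and (ii) clearly implies (i). ☐

**Corollary 6.2** *Let $f$ be an upper semicontinuous log-concave density. The MAP potential $\psi=-\ln f$ has the properties listed in Theorem 6.1 if and only if $f$ is Gaussian.*

*Proof.* A Gaussian density satisfies (iii) by direct calculation. Conversely, suppose that $f=\exp(-\phi)/c$ for some $c>0$, and use the notation of Section 3.1. For $\zeta\in I$, set

$$D_\zeta(t)=\phi(t)-\phi(\zeta)-\phi'(\zeta)(t-\zeta)\ge0.$$

Since $\Lambda(\phi'(\zeta))=\zeta\phi'(\zeta)-\phi(\zeta)$, we have $f^\zeta=\exp(-D_\zeta)/c$. Gaussian densities maximize entropy for a given variance, so

$$\ln c+\int D_\zeta f^\zeta\le\tfrac12\ln(2\pi\mathrm e\,\sigma_\zeta^2).\tag{6.2}$$

Thus $\sigma_\zeta$ is bounded away from $0$, that is, $\beta=\sup_I\phi''<+\infty$. If $b$ were finite, the domain of $\Lambda$ would contain $[0,+\infty[$, and $\phi'$ would be unbounded near $b$. This contradicts $\beta<+\infty$. The same argument applies to $a$, so $I=\mathbb R$.

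The function $H_\zeta\colon t\mapsto\beta(t-\zeta)^2/2-D_\zeta(t)$ is convex, nonnegative, and vanishes at $\zeta$. Hence $H_\zeta(t)\le(t-\zeta)H_\zeta'(t)$. Integration by parts gives $\int(t-\zeta)D_\zeta'(t)f^\zeta(t)\,dt=1$, and we deduce that

$$\int D_\zeta f^\zeta\ge1-\beta\sigma_\zeta^2/2.$$

Insert this in (6.2) and let $\sigma_\zeta^2$ approach its infimum $1/\beta$. We obtain $c\le\sqrt{2\pi/\beta}$. On the other hand, $c=\int\exp\big(H_\zeta(t)-\beta(t-\zeta)^2/2\big)dt$ for every $\zeta$. Since $H_\zeta\ge0$, this forces $H_\zeta=0$, and $f$ is Gaussian. ☐

**Remark 6.3**

(i) For every fixed non-Gaussian log-concave prior, the worst-case ratio of the MAP estimate thus grows at least linearly with the redundancy.

(ii) The problem in Theorem 6.1 also arises from the canonical basis of $\mathbb R^K$ and $T=(1,\dots,1)/\sqrt K$. There the signal-domain MAP estimate of [10, Remark 2.5] coincides with the coefficient-domain one. It therefore has no bounded ratio over all operators either.

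(iii) Theorem 6.1 concerns guarantees valid for every observation. It does not rule out other potentials if the risk is first averaged over $z$.

## 7 A computable risk estimate

The Bayes risk $R(m)$ is defined by a high-dimensional integral. In finite dimension with Gaussian noise, its order of magnitude can be read off from the solution to the variational problem. Independence is not needed for this.

We use the resolution of the slicing problem by Klartag and Lehec [15], in the following standard equivalent form (see [6]): there is a universal constant $L\ge1$ such that every log-concave probability density $p$ on $\mathbb R^n$ with covariance matrix $\Gamma$ satisfies

$$\sup p\le L^n(\det\Gamma)^{-1/2}.\tag{7.1}$$

Exponential tilting was combined with density bounds of this kind by Barvinok and Rudelson [4] to estimate volumes of polyhedra.

**Theorem 7.1** *In Example 2.3, let $\mathbb K=\{1,\dots,K\}$ and let $\mathsf X$ have an arbitrary log-concave density on $\mathbb R^K$. Set $\Lambda\colon\eta\mapsto\ln\mathsf E\exp\langle\eta\mid\mathsf X\rangle$, let $\Lambda^*$ be its conjugate, and set $B=TF^*$. Let $\tilde{\mathsf x}$ be the minimizer of $\Lambda^*+\|B\cdot-z\|^2/2$ and set $\tilde x=F^*\tilde{\mathsf x}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of*

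$$\Sigma=B\,\nabla^2\Lambda\big(B^*(z-B\tilde{\mathsf x})\big)B^*,$$

*and set $d=\sum_i\min\{\lambda_i,1\}$. There are universal constants $c,C>0$ such that, for every $z\in\mathcal G$,*

$$c\,d\le R(m)\le R(\tilde x)\le C\,d.\tag{7.2}$$

*Proof.* The domain of $\Lambda$ is open and contains $0$, so $\Lambda^*$ is coercive and a minimizer exists. With $\eta=B^*(z-B\tilde{\mathsf x})$, the optimality condition reads $\tilde{\mathsf x}=\nabla\Lambda(\eta)$. Since $B\tilde{\mathsf x}$ is unique by strict convexity, so is $\tilde{\mathsf x}$.

Let $\mathsf E_\eta$ denote expectation under the prior tilted by $\exp\langle\eta\mid\cdot\rangle$. Under this law, $Y=B(\mathsf X-\tilde{\mathsf x})$ is centered and log-concave, with covariance $\Sigma$. Expanding $\|B\mathsf X-z\|^2$ shows that the posterior has density

$$Z^{-1}\exp(-\|Y\|^2/2),\qquad Z=\mathsf E_\eta\exp(-\|Y\|^2/2),\tag{7.3}$$

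with respect to the tilted law. Moreover, $R(\tilde x)=\mathsf E_\Psi\|Y\|^2$, and $R(m)$ is the trace of the posterior covariance of $Y$. If $d=0$, then $Y=0$ and there is nothing to prove, so assume that $d>0$.

Write $Y=(Y_i)$ in an orthonormal eigenbasis of $\Sigma$. Let $q\le d$ be the number of eigenvalues exceeding $1$, let $P$ be the projector onto their eigenvectors, and set $\Delta=\prod_{i\le q}\lambda_i$.

*A lower bound on $Z$.* The function $G\colon y\mapsto-\ln\mathsf E_\eta\exp(-\|Y-y\|^2/2)$ is convex by Prékopa's theorem. Let $A=PY+V'$, where $V'$ is an independent standard Gaussian vector in the range of $P$. Then $A$ is centered and $\mathsf E_\eta\|Y-A\|^2=d$.

The Gibbs variational principle bounds $G(A)$ by $\mathsf E_\eta(\|Y-A\|^2\mid A)/2$ plus the relative entropy of the conditional law of $Y$ given $A$ with respect to the law of $Y$. The average of this relative entropy is the mutual information of $Y$ and $A$. By the Gaussian maximum entropy property, it is at most $\frac12\sum_{i\le q}\ln(1+\lambda_i)$. Jensen's inequality therefore yields

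$$-\ln Z=G(0)\le\mathsf E_\eta G(A)\le\frac d2+\frac12\sum_{i\le q}\ln(1+\lambda_i)\le d+\frac12\ln\Delta.\tag{7.4}$$

*The upper bound in (7.2).* Applying (7.1) to $PY$ and using (7.3) and (7.4), we get

$$\mathsf E_\Psi\exp(\|Y\|^2/4)\le Z^{-1}\,\mathsf E_\eta\exp(-\|PY\|^2/4)\le\mathrm e^d(2\sqrt\pi L)^q.$$

By Jensen's inequality, $R(\tilde x)\le4\big(1+\ln(2\sqrt\pi L)\big)d$.

*The lower bound in (7.2).* First suppose that $d\ge1$. Put each index $i\le q$ in a group of its own. Collect the remaining indices successively, closing a group as soon as the sum of its eigenvalues reaches $1$, and discard any final incomplete group. This produces disjoint groups $J_1,\dots,J_n$ with $n\ge1$ and $d\le2n+1\le3n$.

For signs $\varepsilon_i\in\{-1,1\}$, set $Y^\varepsilon=\big(\sum_{i\in J_j}\varepsilon_iY_i\big)_{1\le j\le n}$. Under the tilted law, $Y^\varepsilon$ is log-concave, and its covariance matrix is diagonal with determinant at least $\Delta$. By (7.1), (7.3), and (7.4), its posterior density is bounded by $\mathrm e^dL^n$.

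A density on $\mathbb R^n$ bounded by $M$ has entropy at least $-\ln M$. The trace of its covariance matrix is therefore at least $nM^{-2/n}/(2\pi\mathrm e)$. Hence

$$\operatorname{tr}\operatorname{Cov}_\Psi(Y^\varepsilon)\ge\frac{n\,\mathrm e^{-2d/n}}{2\pi\mathrm eL^2}\ge\frac d{6\pi\mathrm e^7L^2}.\tag{7.5}$$

If $d<1$, then $q=0$, and we use a single group containing all the indices. The posterior density of $Y^\varepsilon$ is then bounded by $\mathrm e^dL/\sqrt d$, and the final bound in (7.5) again holds.

In both cases, average over independent uniform signs. The cross terms vanish, and the left-hand side of (7.5) becomes a sum of posterior variances of distinct coordinates of $Y$. This sum is at most $R(m)$. The middle inequality in (7.2) follows from (2.5). ☐

**Remark 7.2** For independent coefficients, the minimization in Theorem 7.1 is Problem 2.2, and

$$\Sigma=\sum_{k=1}^K\frac{(Te_k)(Te_k)^\top}{\phi_k''(\tilde\xi_k)}.$$

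The limit of (4.2) thus provides both an estimate within a factor $2$ of the Bayes prediction risk and the value of that risk up to universal constants. For dependent coefficients, Theorem 7.1 gives (1.2) with the constant $C/c$. Whether the constant $2$ remains valid in that case is left open.

## References

[1] M. Advani and S. Ganguli, Statistical mechanics of optimal convex inference in high dimensions, *Phys. Rev. X*, vol. 6, 031034, 2016.

[2] M. Bagnoli and T. Bergstrom, Log-concave probability and its applications, *Econom. Theory*, vol. 26, pp. 445–469, 2005.

[3] O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory*. Wiley, Chichester, 1978.

[4] A. Barvinok and M. Rudelson, A quick estimate for the volume of a polyhedron, *Israel J. Math.*, vol. 262, 2024.

[5] H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.*, vol. 22, pp. 366–389, 1976.

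[6] S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies*. Amer. Math. Soc., Providence, RI, 2014.

[7] R. S. Burachik, A. N. Iusem, and B. F. Svaiter, Enlargement of monotone operators with applications to variational inequalities, *Set-Valued Anal.*, vol. 5, pp. 159–180, 1997.

[8] M. Burger and F. Lucka, Maximum a posteriori estimates in linear inverse problems with log-concave priors are proper Bayes estimators, *Inverse Problems*, vol. 30, 114004, 2014.

[9] M. Celentano and A. Montanari, Fundamental barriers to high-dimensional regression with convex penalties, *Ann. Statist.*, vol. 50, pp. 170–196, 2022.

[10] C. Chaux, P. L. Combettes, J.-C. Pesquet, and V. R. Wajs, A variational formulation for frame-based inverse problems, *Inverse Problems*, vol. 23, pp. 1495–1518, 2007. Statement numbers refer to the preprint version.

[11] M. Fradelizi, Sections of convex bodies through their centroid, *Arch. Math.*, vol. 69, pp. 515–522, 1997.

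[12] F. Gamboa and E. Gassiat, Bayesian methods and maximum entropy for ill-posed inverse problems, *Ann. Statist.*, vol. 25, pp. 328–350, 1997.

[13] R. Gribonval and M. Nikolova, On Bayesian estimation and proximity operators, *Appl. Comput. Harmon. Anal.*, vol. 50, pp. 49–72, 2021.

[14] M. King-Roskamp, G. Rioux, R. Choksi, and T. Hoheisel, On the computational and statistical efficiency of the empirical maximum entropy on the mean method, arXiv:2608.27705, 2026.

[15] B. Klartag and J. Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound, *Geom. Funct. Anal.*, vol. 35, 2025.

[16] G. Le Besnerais, J.-F. Bercher, and G. Demoment, A new look at entropy for solving linear inverse problems, *IEEE Trans. Inform. Theory*, vol. 45, pp. 1565–1578, 1999.

[17] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France*, vol. 93, pp. 273–299, 1965.

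[18] M. Pereyra, Revisiting maximum-a-posteriori estimation in log-concave models, *SIAM J. Imaging Sci.*, vol. 12, pp. 650–670, 2019.

[19] B. Tan, A. Yang, and C. Rush, Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs, arXiv:2608.07432, 2026.

[20] Y. Vaisbourd, R. Choksi, A. Goodwin, T. Hoheisel, and C.-B. Schönlieb, Maximum entropy on the mean and the Cramér rate function in statistical estimation and inverse problems: Properties, models, and algorithms, arXiv:2211.05205, 2022.
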